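# A Regularized Newton Method for $P_0$-NCPs with a Compact Smoothing Part: Convergence in $L^\infty$ and Dimension-Free Iteration Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Gu and Wang [Numer. Math. Theor. Meth. Appl., 5 (2012), pp. 186–204] proved the global and superlinear convergence of a non-monotone regularized Newton method for $P_0$ complementarity problems in $\mathbb R^n$. With a different regularization, we extend these conclusions to $P_0$-functions $f=I+K$ on $L^\infty$ of a probability space. Here $K$ is compact and, on bounded sets, $K'$ is uniformly continuous and bounded from $L^s$ to $L^\infty$ for some $s\in[1,2]$. Every continuously differentiable $P_0$-function on $\mathbb R^n$ has this form. If the solution set is nonempty and bounded, the iterates approach it in norm. If $K'$ is also Lipschitz on bounded sets, a residual $\varepsilon$ is reached in $O(\varepsilon^{-2d})$ iterations, where $d=\lfloor c^s\rfloor$ and $c\ge1$ is the above bound for $K'$ on a sufficiently large order interval. Neither the exponent nor the constant involves the dimension. At a semistable solution the convergence is superlinear, without strict complementarity. The main tool is a dimension-free estimate for inverses of regularized $P_0$-functions, whose exponent is sharp.

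**AMS subject classifications:** 90C33, 65K10, 49M15

**Key words:** Nonlinear complementarity problem, $P_0$-function, non-monotone line search, Newton method in function space, iteration complexity, superlinear convergence.

## 1. Introduction

Let $(\Omega,\nu)$ be a probability space, let $X=L^\infty(\Omega,\nu)$, and let $X_+$ be its nonnegative cone. Given $f:X\to X$, the nonlinear complementarity problem (NCP) asks for $x\in X$ with

$$x\ge0,\qquad f(x)\ge0,\qquad x\,f(x)=0\quad\text{a.e.}\tag{1.1}$$

We call $f$ a $P_0$-function on $X_+$ if

$$\nu\{x\ne y,\ (x-y)(f(x)-f(y))\ge0\}>0\quad\text{for all distinct }x,y\in X_+.\tag{1.2}$$

When $\Omega$ consists of $n$ points of equal mass, these are the usual notions in $\mathbb R^n$.

For a continuously differentiable $P_0$-function on $\mathbb R^n$ with a nonempty bounded solution set, Lu, Gu and Wang [1, Theorems 4.1 and 4.2] showed that their method generates a bounded sequence whose accumulation points are solutions. They obtained a superlinear or quadratic rate when all generalized Jacobians at such a point are nonsingular. Their work belongs to the line of regularization and smoothing methods in [2–4].

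Several refinements are known in $\mathbb R^n$. Solvability alone suffices for a smoothing method for linear $P_0$ problems [5]. Nonsingularity can be relaxed to semistability and beyond [6], and local uniqueness can be dropped for monotone problems [7]. Iteration bounds are available for linear problems with $P$-matrices [8] and with sufficient matrices, most recently in [9]. These bounds depend on condition measures that can be infinite for a $P_0$-matrix.

In function space, the local theory of semismooth Newton methods and its mesh independence are well developed [10, 11]. The global results known to us rely on a minimization structure [12, 13], rely on smallness or $M$-matrix-type conditions, or give stationary points of a merit function; see the discussion in [12]. We know of no global theorem under the $P_0$ condition. The finite-dimensional proofs do not carry over. They use the compactness of bounded sets and the coerciveness of the regularized function, and both fail in $L^\infty$ (see Example 5.3).

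In this paper we use a regularization with bounded range. For $f=I+K$ as in Assumption 2.1, which includes all continuously differentiable $P_0$-functions on $\mathbb R^n$, we prove the following.

1. If the solution set is nonempty and bounded, the iterates are relatively compact in $L^\infty$, and every accumulation point yields a solution (Theorem 4.1).
2. If $K'$ is also Lipschitz on bounded sets, the residual is $O(k^{-1/(2d)})$. The number $d$ is determined by an $L^s\to L^\infty$ bound for $K'$, and the space $(\Omega,\nu)$ does not enter the estimate (Theorem 4.2).
3. If there is a semistable solution, the whole sequence converges superlinearly. For Lipschitz $K'$, a condition on the measure of the nearly degenerate set gives a total of $O(\log\log(1/\varepsilon))$ iterations from any starting point, again with constants that do not involve $(\Omega,\nu)$ (Theorem 4.3).

In $\mathbb R^n$ these results give, for the present method, the conclusions of [1] under weaker hypotheses (Corollary 4.1). To our knowledge the second result is new in $\mathbb R^n$ as well. The finite-dimensional local rate under semistability is not new, and we do not supersede [5–7]. The main new ingredient is Proposition 2.1, in which $d$ takes the place of the dimension.

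Section 2 proves this proposition and its consequences. Section 3 states the method, and Section 4 analyzes it. Examples are given in Section 5 and conclusions in Section 6.

We write $\|\cdot\|$ for the norm of $X$ and the induced operator norm, and $\|\cdot\|_s$ for the norm of $L^s$. Thus $\|h\|_1\le\|h\|_s\le\|h\|_2\le\|h\|$ for $1\le s\le2$. Scalar functions act pointwise, $z_+=\max\{z,0\}$, and $1_E$ is the indicator of $E$. A bounded function is identified with its multiplication operator. Finally, $B_R=\{x\in X:0\le x\le R\}$, and $S$ is the solution set of (1.1).

## 2. Preliminaries

The following assumption is in force throughout Sections 2–4.

**Assumption 2.1.** *The map $f=I+K$ satisfies (1.2), and $K:X\to X$ is continuously Fréchet differentiable. There is $s\in[1,2]$ such that, for every $R>0$:*

- *(a) $K(B_R)$ is relatively compact in $X$;*
- *(b) $\|K'(x)h\|\le c_R\|h\|_s$ for all $x\in B_R$ and $h\in X$, where $c_R\ge1$;*
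- *(c) $\|K'(x)-K'(y)\|\le\omega_R(\|x-y\|)$ on $B_R$, where $\omega_R$ is nondecreasing and $\omega_R(0+)=0$.*

We speak of the *Lipschitz case* if $\omega_R(t)=L_Rt$ for every $R$. In $\mathbb R^n$, conditions (a)–(c) hold for every continuously differentiable $f$, with $K=f-I$. By (b),

$$\|K(x)-K(y)\|\le c_R\|x-y\|_s\qquad(x,y\in B_R),\tag{2.1}$$

and $K'(x)$ extends by density to an operator $L^s\to X$ of norm at most $c_R$.

We use Robinson's normal map [14],

$$G(z):=z+K(z_+).$$

Since $f(z_+)=G(z)+(-z)_+$, we have $|\min\{z_+,f(z_+)\}|\le|G(z)|$. Hence $G(z)=0$ implies $z_+\in S$. Conversely, if $x\in S$, then $z=x-f(x)$ is a zero of $G$ with $z_+=x$.

For $\mu\in(0,1)$, let $p_\mu(t)=\frac12\big(t+\sqrt{t^2+\mu^2}\big)$ be the Chen–Harker–Kanzow–Smale function (see [4]). Define

$$\pi_\mu(t):=\frac{(1-\mu)p_\mu(t)}{1+\mu p_\mu(t)},\qquad F_\mu(z):=z+K(\pi_\mu(z)).$$

**Lemma 2.1.** *For all $t\in\mathbb R$,*

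$$0<\pi_\mu(t)<\min\{1/\mu,\ t_++1/2\},\qquad0<\pi_\mu'(t)<1-\mu,\qquad|\pi_\mu''(t)|\le2/\mu.$$

*If $\rho\ge1$ and $\|z_+\|\le\rho$, then*

$$\|F_\mu(z)-G(z)\|\le4\rho^2c_{2\rho}\,\mu.\tag{2.2}$$

**Proof.** Write $p=p_\mu$. Then $0<p-t_+\le\mu/2$, $0<p'<1$ and $0<p''\le1/(2\mu)$. The first assertions follow from the definition and

$$\pi_\mu'=\frac{(1-\mu)p'}{(1+\mu p)^2},\qquad\pi_\mu''=(1-\mu)\Big[\frac{p''}{(1+\mu p)^2}-\frac{2\mu(p')^2}{(1+\mu p)^3}\Big].$$

For $t\le\rho$ we have $0\le p-\pi_\mu\le\mu p(1+p)\le4\rho^2\mu$. Hence $|\pi_\mu(t)-t_+|\le4\rho^2\mu$, and (2.1) on $B_{2\rho}$ gives (2.2). $\square$

We now prove the main estimate. Testing the $P_0$ inequality against a truncated point is a familiar device [2]. Here the truncation is made across a layer of small measure, and the equation is solved anew on that layer.

**Proposition 2.1.** *Let $R>0$, $c=c_R$ and $d=\lfloor c^s\rfloor$. There is $\kappa\ge1$, depending only on $c$ and $s$, with the following property. If $\mu\in(0,1)$, $x,y\in B_R$, and $x-y=Dh$ with $h,D\in X$ and $0\le D\le1-\mu$, then*

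$$\|h\|\le\kappa\mu^{-d}\,\|h+K(x)-K(y)\|.\tag{2.3}$$

**Proof.** Assume $h\ne0$, and put

$$\eta=\|h+K(x)-K(y)\|,\qquad\vartheta=c(d+1)^{-1/s}<1,\qquad a=\frac{1-\vartheta}{2c}.$$

Define decreasing levels by $t_0=\|h\|$ and $t_j=a^j\mu^{j-1}\|h\|$ for $1\le j\le d+1$. The $d+1$ sets $\{t_{j+1}<|h|\le t_j\}$, $0\le j\le d$, are disjoint. Fix $j$ such that the corresponding set $J$ has $\nu(J)\le1/(d+1)$, and let $E=\{|h|>t_j\}$.

Let $P$ be the projection of $\mathbb R$ onto $[0,R]$. For $v\in X$ define

$$\xi(v)=\begin{cases}x&\text{on }E,\\P(y+Dv)&\text{on }J,\\y&\text{elsewhere},\end{cases}\qquad\Theta(v)=K(y)-K(\xi(v)).$$

Then $\xi(v)\in B_R$. By (2.1), $\Theta$ is a contraction of $X$ with ratio at most $c\,\nu(J)^{1/s}\le\vartheta$. Also $\xi(h)=x$ on $E\cup J$, and $|\xi(h)-x|\le t_{j+1}$ elsewhere. Thus $\|\Theta(h)-h\|\le\eta+ct_{j+1}$, and the fixed point $v$ of $\Theta$ satisfies

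$$(1-\vartheta)\|v-h\|\le\eta+ct_{j+1}.\tag{2.4}$$

We claim that

$$\|v-h\|\ge t_{j+1}/a.\tag{2.5}$$

Write $\xi=\xi(v)$, so that $f(\xi)-f(y)=\xi-y-v$.

**Case 1.** Suppose $\xi=y$. Then $v=0$, and $\|v-h\|=t_0\ge t_{j+1}/a$.

**Case 2.** Suppose $\xi\ne y$. On $J$ we have $\xi-y=D'v$ with $0\le D'\le1-\mu$. Therefore

$$(\xi-y)(f(\xi)-f(y))=D'(D'-1)v^2<0\quad\text{on }J\cap\{\xi\ne y\}.$$

By (1.2), there is a subset of $E$ of positive measure on which $Dh\ne0$ and $Dh(Dh-v)\ge0$. In particular $j\ge1$, because $E$ is null when $j=0$. On this subset $v\operatorname{sign}h\le(1-\mu)|h|$, so $|v-h|\ge\mu|h|>\mu t_j=t_{j+1}/a$.

This proves (2.5). Together with (2.4), it gives $2ct_{j+1}\le\eta+ct_{j+1}$. Hence $\eta\ge t_{d+1}=a^{d+1}\mu^d\|h\|$, and we take $\kappa=a^{-d-1}$. $\square$

**Remark 2.1.** The exponent in (2.3) is attained for every $d\ge1$. Let $\Omega$ have $d$ points of equal mass, and let $f(x)=\gamma\Sigma x$, where $\gamma>0$ and $\Sigma$ is the nilpotent shift. This is a $P_0$-function. We may take $c=(1+\gamma)d^{1/s}$, so $\lfloor c^s\rfloor=d$ for small $\gamma$. For $D=1-\mu$,

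$$h+K(x)-K(y)=\big(\mu I+(1-\mu)\gamma\Sigma\big)h,$$

and the inverse of this matrix has an entry of modulus $((1-\mu)\gamma)^{d-1}\mu^{-d}$.

**Corollary 2.1.** *For $\mu\in(0,1)$, the map $F_\mu$ is a continuously differentiable homeomorphism of $X$ onto $X$. If $\|\pi_\mu(z)\|<R$, then $F_\mu'(z)$ is invertible and $\|F_\mu'(z)^{-1}\|\le\kappa\mu^{-d}$, with $\kappa,d$ as in Proposition 2.1.*

**Proof.** Since $\pi_\mu''$ is bounded, $F_\mu$ is continuously differentiable. Its derivative is $F_\mu'(z)=I+K'(y)D$, where $y=\pi_\mu(z)$ and $D=\pi_\mu'(z)$. The point $y$ is interior to $B_R$, because $y\ge\pi_\mu(-\|z\|)>0$. Apply (2.3) to $y+tDh$, $y$ and $th$, divide by $t$, and let $t\downarrow0$. This gives $\|h\|\le\kappa\mu^{-d}\|F_\mu'(z)h\|$. The operator $K'(y)$ is compact, being the derivative of a compact map at an interior point. By the Fredholm alternative, $F_\mu'(z)$ is invertible.

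The range of $F_\mu$ is therefore open. Applying (2.3) on $B_{1/\mu}$ to $\pi_\mu(z)$, $\pi_\mu(z')$ and $h=z-z'$ gives $\|z-z'\|\le C_\mu\|F_\mu(z)-F_\mu(z')\|$ for a constant $C_\mu$. So $F_\mu$ is injective, has a continuous inverse, and has closed range. The range is thus $X$. $\square$

**Assumption 2.2.** *The set $S$ is nonempty and bounded in $X$.*

We need a quantitative form of this assumption. A *barrier* is a triple $(U,\rho,m)$ with $\rho\ge1$ and $0<m\le1$, where $U\subset X$ is an open set containing a zero of $G$ and

$$\|z_+\|\le\rho\ \text{ on }U,\qquad\|G(z)\|\ge m\ \text{ on }\partial U.$$

For a barrier we put $b:=4\rho^2c_{2\rho}\ge4$. The next result plays the role of the mountain pass and weak univalence arguments of [2, 15].

**Proposition 2.2.** *A barrier exists if and only if Assumption 2.2 holds. For every barrier $(U,\rho,m)$:*

- *(a) if $0<b\mu<m/2$ and $\|F_\mu(z)\|\le m/2$, then $z\in U$;*
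- *(b) if $\|G(z)\|<m/2$, then $z\in U$.*

**Proof.** (a) Let $z^*\in U$ be a zero of $G$. By (2.2), $\|F_\mu(z^*)\|<m/2$. By Corollary 2.1, the preimage of the segment from $F_\mu(z^*)$ to $F_\mu(z)$ is a path from $z^*$ to $z$ on which $\|F_\mu\|\le m/2$. If $z\notin U$, the path meets $\partial U$. At such a point $\|G\|\le m/2+b\mu<m$, a contradiction.

(b) By (2.2) with a sufficiently large radius, $F_\mu(z)\to G(z)$ as $\mu\downarrow0$. So (a) applies for small $\mu$.

By (b), the existence of a barrier implies Assumption 2.2. Conversely, choose $\rho\ge1$ with $\rho>\sup_{x\in S}\|x\|$, and let $U=\{z:\|z_+\|<\rho\}$. Suppose that $z^j\in\partial U$ and $G(z^j)\to0$. By Assumption 2.1(a), a subsequence of $z^j=G(z^j)-K(z^j_+)$ converges. Its limit $z$ satisfies $G(z)=0$ and $\|z_+\|=\rho$, which is impossible. Hence $\inf_{\partial U}\|G\|>0$. $\square$

## 3. A Regularized Newton Method

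The method combines damped Newton steps for $F_\mu$ with a trial step for $G$. For $z$ with $r:=\|G(z)\|>0$, put

$$D=1_{\{z>0\}},\qquad T=K'(z_+)D,\qquad V=I+T,\qquad w=\Big(\frac r{r+|z|}\Big)^2.$$

Regard $V$ as an operator on $L^2$, with adjoint $V^*$. Define $u\in L^2$ and $N(z)\in X$ by

$$(V^*V+w^2)u=-V^*G(z)-w^2z,\qquad N(z):=-K(z_+)-Tu.\tag{3.1}$$

The equation is uniquely solvable, since $w$ is bounded away from zero. Its solution minimizes $\|G(z)+Vu\|_2^2+\|w(z+u)\|_2^2$.

This step is related to the active-set Gauss–Newton step of [6]. We use a weight because the degenerate set cannot in general be identified exactly in $L^\infty$. The passage from $u$ to $N(z)$ is a linearized form of the smoothing step in [10]. The line search below is of the type introduced in [16], with a decrease term modeled on that of [1].

**Algorithm 3.1.**

**Step 0.** Choose $\delta,\sigma,\mu_0\in(0,1)$, an integer $M\ge1$ and $z^0\in X$. Set $k:=0$.

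**Step 1.** If $G(z^k)=0$, stop. Otherwise compute $\hat z=N(z^k)$. If

$$\|\hat z\|\le1/\mu_k\quad\text{and}\quad\|G(\hat z)\|\le\mu_k/2,\tag{3.2}$$

set $z^{k+1}:=\hat z$, $\mu_{k+1}:=\|G(\hat z)\|$ and $k:=k+1$, and repeat Step 1.

**Step 2.** Solve $F'_{\mu_k}(z^k)\Delta z^k=-F_{\mu_k}(z^k)$.

**Step 3.** Write $\psi_j=\|F_{\mu_j}(z^j)\|$ and

$$W_k=\max\{\psi_j:\ \max\{0,k-M+1\}\le j\le k,\ \mu_j=\mu_k\}.$$

Choose any $C_k\in[\psi_k,W_k]$. Let $\alpha_k$ be the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ such that

$$\|F_{\mu_k}(z^k+\alpha\Delta z^k)\|\le C_k-\sigma\alpha\psi_k.\tag{3.3}$$

**Step 4.** Set $z^{k+1}:=z^k+\alpha_k\Delta z^k$. If $\|F_{\mu_k}(z^{k+1})\|\le\mu_k$, set $\mu_{k+1}:=\mu_k/2$; otherwise set $\mu_{k+1}:=\mu_k$. Set $k:=k+1$ and go to Step 1.

Each iteration solves at most two linear equations, and none of the constants of Section 2 has to be known. The approximate solution of (1.1) is $x^k:=z^k_+$.

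A *stage* is a maximal run of indices with the same value of $\mu_k$. The index at which the algorithm stops, if there is one, is excluded. The parameter is positive in every stage and is at least halved from one stage to the next.

**Lemma 3.1.** *Algorithm 3.1 is well defined. Consider a stage with parameter $\mu$ and first index $k_0$, and put $\psi=\psi_{k_0}$.*

- *(a) The stage is finite, and $\psi_k\le\psi$ throughout it.*
- *(b) Suppose that $\|\pi_\mu(z^k)\|\le R-\frac12$ throughout the stage, and let $d=\lfloor c_R^s\rfloor$. In the Lipschitz case, the stage has at most $C(1+\psi/\mu)^2\mu^{-2d}$ indices, where $C$ depends only on $c_R,L_R,s,\delta,\sigma,M$.*

**Proof.** Step 2 is solvable by Corollary 2.1. If $\psi_k=0$, then $\alpha=1$ satisfies (3.3). Otherwise (3.3) holds for small $\alpha$, because $F_\mu(z^k+\alpha\Delta z^k)=(1-\alpha)F_\mu(z^k)+o(\alpha)$.

We may assume that the stage has more than one index. If $k$ and $k+1$ both belong to it, then

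$$\mu<\psi_{k+1}\le W_k-\sigma\alpha_k\psi_k.\tag{3.4}$$

Hence $W_k$ is nonincreasing, and $\mu<\psi_k\le\psi$ throughout the stage.

Let $R$ satisfy the bound in (b); the choice $R=1+1/\mu$ is always possible. Take $c,\kappa,d$ from Proposition 2.1, so that $\|\Delta z^k\|\le\kappa\mu^{-d}\psi_k$. For $\alpha\in(0,1]$, put $t=\alpha\kappa\mu^{-d}\psi$. If $t\le1/2$, then $\pi_\mu$ maps the segment from $z^k$ to $z^k+\alpha\Delta z^k$ into $B_R$. On this segment, Lemma 2.1 gives $\|F_\mu'(z)-F_\mu'(z^k)\|\le\omega_R(t)+2ct/\mu$. Consequently,

$$\|F_\mu(z^k+\alpha\Delta z^k)\|\le(1-\alpha)\psi_k+\alpha\psi_k\,\kappa\mu^{-d}\big(\omega_R(t)+2ct/\mu\big).$$

Thus (3.3) holds whenever

$$\kappa\mu^{-d}\big(\omega_R(t)+2ct/\mu\big)\le1-\sigma,\tag{3.5}$$

and this condition itself forces $t\le1/2$. Since (3.5) does not involve $k$, the step sizes of the stage have a lower bound $\bar\alpha>0$.

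By (3.4), $W_{k+M}\le W_k-\sigma\bar\alpha\mu$ whenever $k$ and $k+M$ belong to the stage. So the stage has at most $M(1+\psi/(\sigma\bar\alpha\mu))$ indices, which proves (a). In the Lipschitz case, (3.5) allows

$$\bar\alpha=\min\Big\{1,\ \frac{\delta(1-\sigma)\mu^{2d+1}}{\kappa^2(L_R+2c)\psi}\Big\},$$

and (b) follows. $\square$

## 4. Convergence of Algorithm 3.1

Given a barrier $(U,\rho,m)$, put $\mu_*=m/(8b)$. Call a stage *late* if it is not the first stage and its parameter is at most $\mu_*$. Call the other stages *early*.

**Lemma 4.1.** *If $k$ belongs to a late stage, then*

$$z^k\in U,\qquad\psi_k\le4b\mu_k,\qquad\|G(z^k)\|\le5b\mu_k.$$

**Proof.** Let $z$ be the first iterate of the stage and $\mu$ its parameter. If $z$ was produced by Step 1, then $\|G(z)\|=\mu<m/2$. Hence $z\in U$ by Proposition 2.2(b), and $\|F_\mu(z)\|\le(1+b)\mu$ by (2.2).

If $z$ was produced by Step 4, then $\|F_{2\mu}(z)\|\le2\mu\le m/2$ and $2b\mu<m/2$. Hence $z\in U$ by Proposition 2.2(a), and two applications of (2.2) give $\|F_\mu(z)\|\le(2+3b)\mu$.

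In both cases, Lemma 3.1(a) gives $\psi_k\le4b\mu\le m/2$ throughout the stage. Proposition 2.2(a) and (2.2) give the other two assertions. $\square$

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold. Then either Algorithm 3.1 stops with $x^k\in S$, or $\mu_k\to0$, $G(z^k)\to0$, and $\{z^k\}$ is relatively compact in $X$. In the latter case, every accumulation point of $\{x^k\}$ solves (1.1), and $\operatorname{dist}(x^k,S)\to0$ in the norm of $X$.*

**Proof.** A barrier exists by Proposition 2.2. Suppose that the algorithm does not stop. Every stage is finite, so $\mu_k\to0$ and all large $k$ belong to late stages. By Lemma 4.1, $G(z^k)\to0$ and $x^k\in B_\rho$ for large $k$. Hence the sequence $z^k=G(z^k)-K(x^k)$ is relatively compact. Its accumulation points are zeros of $G$, and the assertions about $x^k$ follow. $\square$

In the next two theorems, *the data* are the numbers $s,\rho,m$, the functions $R\mapsto c_R$ and $R\mapsto L_R$, upper bounds for $\|K(0)\|$ and $\|z^0\|$, and the parameters $\mu_0,\delta,\sigma,M$. The space $(\Omega,\nu)$ is not among them.

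**Theorem 4.2.** *Let Assumptions 2.1 and 2.2 hold in the Lipschitz case. Let $(U,\rho,m)$ be a barrier, and let $d=\lfloor c_{2\rho}^s\rfloor$. There are $k_*$ and $C$, depending only on the data, such that*

$$\|\min\{x^k,f(x^k)\}\|\le\|G(z^k)\|\le5b\mu_k\le Ck^{-1/(2d)}\tag{4.1}$$

*for every iteration $k\ge k_*$ at which the algorithm does not stop. In particular, $\|G(z^k)\|\le\varepsilon$ is reached after solving $O(\varepsilon^{-2d})$ linear equations.*

**Proof.** Put $\underline\mu=\min\{\mu_0,\mu_*\}$, $R=1+1/\underline\mu$ and $\bar K=\|K(0)\|+c_RR$. Then $\|K\|\le\bar K$ on $B_R$. Early stages have parameters at least $\underline\mu$, so there are at most $1+\log_2(1/\underline\mu)$ of them.

The first iterate of an early stage is $z^0$, or has norm at most $1/\underline\mu$ by (3.2), or has norm at most $1+\bar K$ by the test in Step 4. Hence $\psi\le\|z^0\|+R+2\bar K$ for each early stage. By Lemma 3.1(b), the early stages together have at most $k_*$ indices, where $k_*\ge1$ depends only on the data.

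By Lemmas 2.1 and 4.1, a late stage satisfies the hypothesis of Lemma 3.1(b) with $R=2\rho$, and it has $\psi\le4b\mu$. It therefore has at most $C'\mu^{-2d}$ indices, where $C'$ depends only on the data.

Let $k\ge k_*$. Then $k$ belongs to a late stage, and the $j$-th stage before it has parameter at least $2^j\mu_k$. Since $d\ge1$,

$$k\le k_*+C'\sum_{j\ge0}(2^j\mu_k)^{-2d}\le(k_*+2C')\mu_k^{-2d}.$$

This inequality and Lemma 4.1 give (4.1). $\square$

We turn to the local rate. Following Bonnans [17], call a zero $z^*$ of $G$ *semistable* if there are $\Gamma\ge1$ and $\varepsilon_0\in(0,1]$ such that

$$\|z-z^*\|\le\Gamma\|G(z)\|\quad\text{whenever }\|z-z^*\|\le\varepsilon_0.\tag{4.2}$$

The degenerate set $Z=\{z^*=0\}$ may have positive measure. Fix $\rho\ge\|z^*_+\|+1$, write $c=c_{2\rho}$ and $\omega=\omega_{2\rho}$, and define

$$\chi(t):=\Big\|1_{\{z^*\ne0\}}\Big(\frac t{t+|z^*|}\Big)^3\Big\|_s\qquad(t>0).$$

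The function $\chi$ is nondecreasing, and $\chi(0+)=0$ by dominated convergence.

**Lemma 4.2.** *Let (4.2) hold. There are $\eta_0,C>0$, depending only on $c$ and $\Gamma$, such that*

$$\|N(z)-z^*\|\le Ct\big(\omega(t)+\chi(t)\big),\qquad t:=\|z-z^*\|,$$

*whenever $0<t\le\varepsilon_0$ and $\omega(t)+\chi(t)\le\eta_0$.*

**Proof.** Below, $C$ denotes constants depending only on $c$ and $\Gamma$. Use the notation of (3.1), and put

$$e=z-z^*,\qquad A=K'(z_+),\qquad A_*=K'(z^*_+),\qquad J=\{0<|z^*|\le t\}.$$

We have $t/\Gamma\le r\le(1+c)t$ and $\nu(J)^{1/s}\le8\chi(t)$. Outside $Z\cup J$, the functions $z$ and $z^*$ have the same sign.

*The linearization error.* Let $q=G(z)-Ve$. Since $z_+=Dz$,

$$q=\big[K(z_+)-K(z_+^*)-A(z_+-z_+^*)\big]+A(Dz^*-z_+^*).$$

As $|Dz^*-z^*_+|\le t1_J$, it follows that

$$\|q\|\le t\big(\omega(t)+8c\chi(t)\big).\tag{4.3}$$

*Uniform invertibility.* For $g\in X$, let $D_g$ be the indicator of $\{z^*>0\}\cup(Z\cap\{g>0\})$. By dominated convergence, $(z^*+\alpha g)_+-z_+^*=\alpha D_gg+o(\alpha)$ in $L^s$ as $\alpha\downarrow0$. By Assumption 2.1, $G(z^*+\alpha g)=\alpha(g+A_*D_gg)+o(\alpha)$ in $X$. Thus (4.2) gives

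$$\|g\|\le\Gamma\|g+A_*D_gg\|.\tag{4.4}$$

Let $\|h\|_2=1$, $\eta=\max\{\|Vh\|_2,\|wh\|_2\}$ and $g=-Th\in X$. Then $\|g-h\|_2\le\eta$ and $1-\eta\le\|g\|\le c$. On $Z$ we have $|z|\le\Gamma r$, so $w\ge(1+\Gamma)^{-2}$ there. Hence $\|1_Zg\|_2\le C\eta$. Now

$$g+A_*D_gg=(A_*-A)D_gg+A(D_g-D)g+T(g-h),$$

and $D_g=D$ outside $Z\cup J$. Inserting this in (4.4) gives

$$1-\eta\le C\big(\omega(t)+\chi(t)+\eta\big).$$

For small $\eta_0$, this bounds $\eta$ below by a positive constant. The self-adjoint operator $V^*V+w^2$ therefore has an inverse of norm at most $C$ on $L^2$.

*The error of the step.* By (3.1), the function $v=u+e$ satisfies

$$(V^*V+w^2)v=-V^*q-w^2z^*.$$

Put $v_0=-w^2z^*/(1+w^2)$ and $Q=T+T^*+T^*T$. Since $V^*V=I+Q$,

$$(V^*V+w^2)(v-v_0)=-V^*q-Qv_0.$$

We have $\|Tv_0\|_2\le c\|v_0\|_s$. Also $\|T^*v_0\|_2\le c\|v_0\|_1$, because $|\langle v_0,Th\rangle|\le c\|v_0\|_1\|h\|_2$ for all $h\in L^2$. Thus $\|Qv_0\|_2\le C\|v_0\|_s$, and

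$$\|v\|_s\le\|v_0\|_s+\|v-v_0\|_2\le C\big(\|q\|+\|w^2z^*\|_s\big).\tag{4.5}$$

From $t+|z^*|\le2\Gamma(r+|z|)$ and $r\le(1+c)t$, we obtain $w^2\le C\big(t/(t+|z^*|)\big)^4$. Hence $\|w^2z^*\|_s\le Ct\chi(t)$. Finally, $N(z)-z^*=-q-Tv$, so (4.3) and (4.5) prove the lemma. $\square$

Under (4.2), the open ball of radius $\varepsilon_0$ about $z^*$ forms a barrier together with $\rho$ and $m=\varepsilon_0/\Gamma$. We use this barrier below. Condition (4.6) is the usual one for rates of convergence in function space [10], except that it places no restriction on $Z$.

**Theorem 4.3.** *Let Assumption 2.1 hold, and let $z^*$ be a semistable zero of $G$. Then $S=\{z_+^*\}$. If Algorithm 3.1 does not stop at $z^*$, the following hold.*

- *(a) The test (3.2) succeeds for all large $k$, the whole sequence converges to $z^*$, and*
$$\|z^{k+1}-z^*\|=o(\|z^k-z^*\|),\qquad\mu_{k+1}=o(\mu_k).$$
- *(b) In the Lipschitz case, suppose that for some $\Lambda>0$ and $\gamma\in(0,1]$,*
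$$\nu\{0<|z^*|\le t\}\le\Lambda t^{\gamma s}\qquad(t>0).\tag{4.6}$$
*Then $\|z^{k+1}-z^*\|=O(\|z^k-z^*\|^{1+\gamma})$ and $\mu_{k+1}=O(\mu_k^{1+\gamma})$. Moreover, for $0<\varepsilon<1/3$ we have $\|z^k-z^*\|\le\varepsilon$ whenever*
$$k\ge k_1+\frac{\log\log(1/\varepsilon)}{\log(1+\gamma)},$$
*where $k_1$ depends only on the data and on $\Gamma,\Lambda,\gamma$.*

**Proof.** By Proposition 2.2(b), every zero of $G$ lies in the ball $U$. By (4.2), it equals $z^*$.

(a) Put $t_k=\|z^k-z^*\|$. In late stages, Lemma 4.1 and (4.2) give $t_k\le5b\Gamma\mu_k$, which tends to zero. Once $\mu_k$ is small, Lemma 4.2 gives

$$\|N(z^k)-z^*\|\le\theta_kt_k,\qquad\theta_k:=C\big(\omega(5b\Gamma\mu_k)+\chi(5b\Gamma\mu_k)\big)\to0.$$

If $\theta_k\le1$, then

$$\|N(z^k)\|\le\|K(0)\|+c\rho+1,\qquad\|G(N(z^k))\|\le5b\Gamma(1+c)\theta_k\mu_k.$$

So (3.2) holds in late stages as soon as $\mu_k$ is below a fixed threshold. From then on $t_{k+1}\le\theta_kt_k$ and

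$$t_{k+1}/\Gamma\le\mu_{k+1}\le(1+c)t_{k+1}.\tag{4.7}$$

This proves (a).

(b) Split $\{z^*\ne0\}$ into $\{0<|z^*|\le t\}$ and the sets $\{2^jt<|z^*|\le2^{j+1}t\}$, $j\ge0$. Then

$$\chi(t)^s\le\Lambda t^{\gamma s}\Big(1+\sum_{j\ge0}2^{-3sj}2^{(j+1)\gamma s}\Big)\le7\Lambda t^{\gamma s}.$$

The threshold in (a) can now be chosen to depend only on the stated quantities. Below it, Lemma 4.2 gives $t_{k+1}\le\bar Ct_k^{1+\gamma}$, where $\bar C\ge1$ has the same dependence. Together with (4.7), this gives both rates.

By (4.1), there is $k_1$, again with the same dependence, at which the threshold has been passed and $\bar C^{1/\gamma}t_{k_1}\le\exp(-1)$. Induction gives $t_{k_1+j}\le\exp(-(1+\gamma)^j)$, which proves the last assertion. $\square$

**Corollary 4.1.** *Let $f:\mathbb R^n\to\mathbb R^n$ be continuously differentiable and a $P_0$-function on $\mathbb R^n_+$, and let $S$ be nonempty and bounded. Then the conclusions of Theorem 4.1 hold. If $G$ has a semistable zero $z^*$, the algorithm stops at $z^*$ or converges to it superlinearly. The rate is quadratic if $f'$ is Lipschitz near $x^*=z_+^*$. The nonsingularity hypothesis of [1, Theorem 4.2] implies semistability.*

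**Proof.** Assumption 2.1 holds, so Theorems 4.1 and 4.3(a) apply. In $\mathbb R^n$ we have $\chi(t)=O(t^3)$, and the proof of Lemma 4.2 uses the modulus $\omega$ only near $x^*$. This gives the quadratic rate.

Let $H$ be the function of [1, (1.4)], and suppose that all elements of $\partial H(0,x^*)$ are nonsingular at a solution $x^*$. Clarke's inverse function theorem [18, Theorem 7.1.1] says that $H$ then has a Lipschitz local inverse. Hence $\|x-x^*\|\le C\|H(0,x)\|$ near $x^*$.

The NCP-function defining $H(0,\cdot)$ is Lipschitz and vanishes on complementary pairs. Subtracting $\min\{x_i,f_i(x)\}$ from both $x_i$ and $f_i(x)$ produces such a pair. Thus $\|H(0,x)\|\le C\|\min\{x,f(x)\}\|$. For $z$ near $z^*=x^*-f(x^*)$, we obtain $\|z_+-x^*\|\le C\|G(z)\|$. Now (4.2) follows from $z-z^*=G(z)-K(z_+)+K(x^*)$. $\square$

## 5. Examples

We report no numerical experiments. The examples below illustrate the scope of the assumptions.

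The first two use a common observation. Suppose that Assumption 2.1 holds and that $K\ge-\beta$ on $X_+$ for some $\beta>0$. The compact map $x\mapsto(-K(x))_+$ sends $B_\beta$ into itself, so Schauder's theorem gives a solution in $B_\beta$. Since $G(z)\ge z-\beta$, the set $\{z:\|z_+\|<\beta+1\}$ forms a barrier with $\rho=\beta+1$ and $m=1$.

**Example 5.1** (A bound independent of $n$). Consider the $P_0$-functions on $\mathbb R^n$ of the form

$$f_i(x)=x_i+\frac1n\sum_{j=1}^ng_{ij}(x_j),\qquad|g_{ij}|\le\beta,\quad|g_{ij}'|\le c,\quad|g_{ij}''|\le L,$$

where $c\ge1$. Assumption 2.1 holds with $s=1$, $c_R=c$ and $L_R=L$. Starting from $z^0=0$, Algorithm 3.1 reaches residual $\varepsilon$ in the maximum norm within $C\varepsilon^{-2\lfloor c\rfloor}$ iterations for $0<\varepsilon<1$. The constant $C$ is the same for all $n$ and all such functions.

This class is not confined to sufficient Jacobians. For even $n$, let $E$ be the all-ones matrix of order $n/2$, and put

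$$A=\frac2n\begin{pmatrix}-E&E\\0&-E\end{pmatrix},\qquad f(x)=x+q+A\tanh x,\qquad\|q\|\le1.$$

The matrix $I+A$ is block triangular with positive semidefinite diagonal blocks, so it is a $P_0$-matrix. The same is then true of $f'(x)=(I-D)+(I+A)D$, where $D=\operatorname{diag}(\operatorname{sech}^2x_i)$. A map with $P_0$ Jacobians on $\mathbb R^n$ is a $P_0$-function [19], so $f$ belongs to the class with $c=2$. For $h=(-\mathbf1,\mathbf1)$ we have $f'(0)h=(\mathbf1,0)$. Hence $f'(0)$ is not column sufficient.

**Example 5.2** (A nonsymmetric elliptic problem). Let $\Omega$ be a smooth bounded domain of dimension at most three, with normalized Lebesgue measure. Let $\mathcal L=-\Delta+\mathbf b\cdot\nabla$, with $\mathbf b$ smooth on $\bar\Omega$ and zero Dirichlet conditions, and let $\lambda_1>0$ be its principal eigenvalue. Let $g\in C^2(\bar\Omega\times\mathbb R)$ satisfy $\partial_ug\le\lambda_1$ and be bounded above for $u\ge0$. With $x=\mathcal Lu$, the equation

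$$\mathcal Lu=g(\cdot,u)_+$$

is (1.1) for $K(x)=-g(\cdot,\mathcal L^{-1}x)$. Since $\mathcal L^{-1}:L^2\to C(\bar\Omega)$ is compact, Assumption 2.1(a)–(c) hold in the Lipschitz case with $s=2$.

Suppose that $x\ne y$ violate (1.2). Put $h=x-y$ and $v=\mathcal L^{-1}h$. Then $f(x)-f(y)=h-\bar gv$ with a bounded function $\bar g\le\lambda_1$, and $h(h-\bar gv)<0$ wherever $h\ne0$. Hence $\mathcal Lv=h=\theta\bar gv$ with $0\le\theta<1$. Kato's inequality gives $\mathcal L|v|\le\theta\bar g|v|$ weakly. Testing with the positive principal eigenfunction $\varphi$ of the adjoint operator gives

$$\int(\lambda_1-\theta\bar g)|v|\varphi\,d\nu\le0.$$

So $v=0$, a contradiction. Thus $f$ is a $P_0$-function. By the maximum principle, $K$ is bounded below on $X_+$. Theorems 4.1 and 4.2 therefore apply, with no convexity of $g$ and no smallness condition on $\mathbf b$ or on the negative part of $\partial_ug$.

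**Example 5.3** (Failure of coerciveness). On $\Omega=(0,1)$, let

$$K(x)(t)=-\tfrac12-\int_0^tx(\tau)^2\,d\tau.$$

Assumption 2.1(a)–(c) hold with $s=1$. A pair violating (1.2) would satisfy $|x-y|\le|K(x)-K(y)|\le C\int_0^t|x-y|$, which Gronwall's inequality excludes. The only solution of (1.1) is $x(t)=1/(2-t)$, so Theorem 4.1 applies.

Fix $\mu\in(0,1)$, and let $x_T(t)=(1+\mu)/(T-t)$ for $1<T<2$. Then

$$f(x_T)+\mu x_T=\frac{(1+\mu)^2}T-\frac12>0,\qquad x_T+\mu f(x_T)\ge0.$$

The regularized function of [1, (1.3)] is bounded in modulus by a constant times $|\min\{f(x)+\mu x,\ x+\mu f(x)\}|$. It therefore stays bounded along $x_T$ as $T\downarrow1$, while $\|x_T\|\to\infty$. So the coerciveness result [1, Proposition 2.4] does not extend to $L^\infty$, even under Assumptions 2.1 and 2.2. This is why we chose $\pi_\mu$ with bounded range.

## 6. Conclusions

We studied a non-monotone regularized Newton method for $P_0$-NCPs with $f=I+K$, where $K$ is compact and smoothing in the sense of Assumption 2.1. The method approaches the solution set in $L^\infty$ whenever that set is nonempty and bounded, and it converges superlinearly when a solution is semistable. In the Lipschitz case, its iteration count is polynomial in $1/\varepsilon$ and is uniform over all problems that share the same data, whatever their dimension.

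The constants may be large, and for an arbitrary sequence of problems in $\mathbb R^n$ the data may deteriorate as $n$ grows. The exponent in Proposition 2.1 is sharp, but we do not know the best exponent in Theorem 4.2. It also remains to treat nonisolated solutions in the local theory and inexact solution of the linear equations.
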